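\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\begin{frontmatter}

\title{A short proof of the fixed-time consensus bound for a protocol with dynamic gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Wang and Wang bounded the consensus time of a protocol with dynamic gains, for single integrators on a connected undirected graph, by half the period of a damped oscillator. We prove their theorem by differentiating one quantity, the total gain divided by the Lyapunov function. No transform, explicit solution or polar coordinates are needed, and the same computation gives the exact consensus time. The protocol is singular. As in the original proof, the result concerns trajectories along which it is defined until consensus, and existence of such trajectories is not asserted. We also show that the gain conditions in the accompanying theorems on average and weighted average consensus are not sufficient. With a condition involving the algebraic connectivity in their place, our argument proves both results, as well as consensus under bounded disturbances.
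\end{abstract}

\begin{keyword}
Multi-agent system \sep fixed-time consensus \sep Riccati inequality \sep algebraic connectivity
\end{keyword}
\end{frontmatter}

\section{Introduction}
A consensus protocol brings a group of agents to a common state using only information from their neighbours. Under the linear protocol of \citet{olfati}, agreement is asymptotic, at a rate set by the algebraic connectivity of the graph. Fixed-time consensus asks for exact agreement by a deadline that is the same for all initial states. The usual designs \citep{parsegov,zuo} rest on the Lyapunov inequality of \citet{polyakov}, which combines a sublinear and a superlinear power.

\citet{chen} took another route. They let the feedback gains evolve so that the Lyapunov function behaves like a damped oscillator, which vanishes within half a period. We take as their main theorem the resulting fixed-time consensus theorem (their Theorem 3), together with the convergence principle behind it (their Theorems 1 and 2). They prove the principle first for equations, by the Laplace transform. They then prove it for inequalities by introducing two slack functions, transforming and inverting again, and examining the signs of two convolution kernels.

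The closest later argument that we know is Lemma 2 of \citet{ding}, which treats the analogous inequality without damping. It passes to polar coordinates, bounds the angular velocity, and reaches a contradiction through the intermediate value theorem. The exact settling time is obtained separately, from an explicit solution.

We work with the ratio of the gain to the Lyapunov function, which in the undamped case is the tangent of the angle of Ding and Zhou. One use of the quotient rule and one integration then cover damping, inequalities and the exact time together. The device is the classical Riccati substitution of oscillation theory \citep[Chapter XI]{hartman}. Bounding a settling time by the integral of a reciprocal rate is also standard \citep{lu}. All protocols below, and the unweighted Lyapunov functions, are due to \citet{chen}. For connected undirected graphs, and trajectories in the sense of Definition \ref{def}, this paper contributes the following.
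\begin{itemize}
\item Theorems 1--3 of \citet{chen} are proved in a few lines, under the original gain conditions. The original time bound is replaced by a smaller one, which is attained (Sections \ref{sec:ratio} and \ref{sec:main}).
\item Their Theorems 4 and 5, on average consensus, are shown to be false with the stated constants (Example \ref{ex:path}). They are proved with corrected constants in Section \ref{sec:avg}.
\item Their Theorem 6, on bounded disturbances, was derived from their Theorem 4. It is proved with the corrected constant in Section \ref{sec:dist}.
\end{itemize}

\textbf{Notations:} The graph has $n\ge2$ nodes and is connected, undirected and without loops. Its weights are $a_{ij}=a_{ji}\ge0$, the least positive weight is $\kappa$, and $N_i=\{j:a_{ij}>0\}$. The degrees are $D_i=\sum_j a_{ij}$, and $\delta=\min_iD_i$. The Laplacian is given by $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$, and its second smallest eigenvalue $\ell>0$ is the algebraic connectivity. We put
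\[
q_i(x)=\sum_{j\in N_i}a_{ij}(x_j-x_i)^2,\qquad\text{so that}\qquad \sum_iq_i(x)=2x^{\rm T}Lx .
\]

\section{Problem formulation}
The agents have scalar states and obey
\begin{equation}\label{sys}
\dot x_i=u_i,\qquad i=1,\dots,n.
\end{equation}
We call $x$ a \emph{consensus state} if all its entries are equal, or equivalently if $x^{\rm T}Lx=0$. The protocols contain reciprocals, so we specify what a solution is.

\begin{definition}\label{def}
A \emph{trajectory} consists of locally absolutely continuous states and gains on an interval $[0,t_+)$, $0<t_+\le\infty$, that satisfy their differential equations almost everywhere (a.e.). At almost every time at which $x$ is not a consensus state, the denominators in the protocol are nonzero and the input is given by its formula. A protocol \emph{achieves consensus by time $T$} if, on every trajectory, $x(t)$ is a consensus state whenever $T\le t<t_+$.
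\end{definition}

This is the reading that the proofs of \citet{chen} require, since they cancel each denominator against an equal factor. Example \ref{ex:three} shows that their main theorem fails under the alternative convention $0^{-1}=0$. Neither that paper nor this one proves that a trajectory exists from a given initial state, or that it can be continued until consensus. All times below lie in $[0,t_+)$.

\section{Fixed-time convergence from a ratio}\label{sec:ratio}
For $\lambda>0$ and $c>\lambda^2/4$, the polynomial $r^2-\lambda r+c=(r-\lambda/2)^2+c-\lambda^2/4$ is positive, and
\begin{equation}\label{T}
T_\lambda(c):=\int_0^\infty\frac{dr}{r^2-\lambda r+c}
<\int_{-\infty}^\infty\frac{dr}{r^2-\lambda r+c}=\frac{\pi}{\sqrt{c-\lambda^2/4}} .
\end{equation}
Let $V\ge0$ and $\Theta$ be locally absolutely continuous functions with $\Theta(0)\ge0$ and
\begin{equation}\label{ineq}
\begin{cases}
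\dot V\le-\Theta&\text{a.e. on }\{V>0\},\\
\dot\Theta\ge-\lambda\Theta+cV&\text{a.e.}
\end{cases}
\end{equation}

\begin{theorem}\label{thm:ratio}
If $c>\lambda^2/4$, then $V(t)=0$ for all $t\ge T_\lambda(c)$. If in addition \eqref{ineq} holds with equalities and $\Theta(0)=0<V(0)$, then $V$ has no earlier zero.
\end{theorem}

\begin{proof}
The function $e^{\lambda t}\Theta$ is nondecreasing, so $\Theta\ge0$. Hence $V$ is nonincreasing (its zeros are minima, so $\dot V=0$ a.e. on $\{V=0\}$). If $V(t)>0$, the ratio $r=\Theta/V\ge0$ is therefore absolutely continuous on $[0,t]$, and a.e. on this interval
\[
\dot r=\frac{\dot\Theta}{V}-r\,\frac{\dot V}{V}\ge r^2-\lambda r+c .
\]
Dividing by the right-hand side and integrating gives
\begin{equation}\label{clock}
t\le\int_{r(0)}^{r(t)}\frac{dr}{r^2-\lambda r+c}<T_\lambda(c),
\end{equation}
which is the first assertion.

Under the additional hypotheses, $r(0)=0$ and the first relation in \eqref{clock} is an equality. At a first zero $t_r$ of $V$ we have $\Theta(t_r)>0$, because $e^{\lambda t}\Theta$ increases strictly while $V>0$. Thus $r(t)\to\infty$ as $t\uparrow t_r$, and $t_r=T_\lambda(c)$.
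\end{proof}

\begin{remark}
By \eqref{T}, Theorem \ref{thm:ratio} contains Theorem 2 of \citet{chen}. It also contains their Theorem 1, on the system $\dot x=-\theta\sgn x$, $\dot\theta=-\lambda\theta+\rho|x|$ with $\theta(0)=0$: take $V=|x|$, $\Theta=\theta$ and $c=\rho$.
\end{remark}

\section{The fixed-time consensus theorem}\label{sec:main}
With parameters $\lambda,\rho>0$, the first protocol of \citet{chen} is
\begin{equation}\label{pro1}
u_i=-\frac{\theta_i}{(Lx)_i},\qquad
\dot\theta_i=-\lambda\theta_i+\rho\,q_i(x),\qquad\theta_i(0)=0 .
\end{equation}

\begin{theorem}\label{thm:main}
Let the graph be connected and undirected, and let $\rho>\lambda^2/16$. Then protocol \eqref{pro1} achieves consensus for \eqref{sys}, in the sense of Definition \ref{def}, by time
\[
T_\lambda(4\rho)<\frac{\pi}{\sqrt{4\rho-\lambda^2/4}} .
\]
A trajectory that does not start at consensus does not reach it earlier.
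\end{theorem}

\begin{proof}
Put $V=\frac12x^{\rm T}Lx=\frac14\sum_iq_i(x)$ and $\Theta=\sum_i\theta_i$. Then
\[
\dot V=\sum_i(Lx)_iu_i=-\Theta\quad\text{a.e. on }\{V>0\},\qquad
\dot\Theta=-\lambda\Theta+4\rho V\quad\text{a.e.}
\]
Both assertions follow from Theorem \ref{thm:ratio} with $c=4\rho$.
\end{proof}

The proof of the main theorem is now complete. The next two sections apply Theorem \ref{thm:ratio} to the other protocols.

\section{Fixed-time average consensus}\label{sec:avg}
Fix $p_1,\dots,p_n>0$, put $K=\max_ip_i$, and consider
\begin{equation}\label{pro2}
u_i=\frac{v_i}{p_i},\qquad
v_i=\sum_{j\in N_i}a_{ij}\frac{\theta_i+\theta_j}{x_j-x_i},\qquad
\dot\theta_i=-\lambda\theta_i+\rho\,q_i(x),
\end{equation}
with $\theta_i(0)\ge0$. At consensus states the formula for $v$ is undefined, and we allow any value with $\sum_iv_i=0$, for instance $v=0$. Theorems 4 and 5 of \citet{chen} concern the cases $p_i=1$ and $\sum_ip_i=1$ respectively, with zero initial gains.

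\begin{theorem}\label{thm:avg}
Let the graph be connected and undirected, and suppose that $c:=4\rho\delta\ell/K>\lambda^2/4$. On every trajectory of \eqref{sys} and \eqref{pro2}, all states equal $x^*=\sum_ip_ix_i(0)/\sum_ip_i$ for $t\ge T_\lambda(c)$.
\end{theorem}

\begin{proof}
Put $V=\frac12\sum_ip_i(x_i-x^*)^2$ and $\Theta=\sum_iD_i\theta_i$. Wherever the formula for $v$ applies, pairing the two terms belonging to each edge gives
\[
\sum_iv_i=0,\qquad \sum_ix_iv_i=-\sum_{i<j}a_{ij}(\theta_i+\theta_j)=-\Theta .
\]
So the weighted mean stays equal to $x^*$, and $\dot V=-\Theta$ a.e. on $\{V>0\}$. Let $m$ be the ordinary mean of $x$. The weighted mean minimizes $z\mapsto\sum_ip_i(x_i-z)^2$, whence
\[
2V\le K\sum_i(x_i-m)^2\le\frac K\ell\,x^{\rm T}Lx\le\frac{K}{2\delta\ell}\sum_iD_iq_i(x).
\]
Thus $\dot\Theta=-\lambda\Theta+\rho\sum_iD_iq_i(x)\ge-\lambda\Theta+cV$, and Theorem \ref{thm:ratio} applies.
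\end{proof}

\begin{remark}\label{rem:const}
In place of our $c$, Theorems 4 and 5 of \citet{chen} have $2\kappa^2\rho/n$ and $2\kappa^2\rho/(Kn)^3$.
\begin{itemize}
\item Their derivation uses the inequality $\kappa(x_k-x_j)^2\le\sum_iq_i(x)$ for all $k,j$. This fails for $x_i=i$ on a path with unit weights and $n\ge4$. Example \ref{ex:path} shows that the statements themselves fail.
\item Theorem \ref{thm:avg} recovers both statements whenever $2n\delta\ell\ge\kappa^2$ (for the second, use $Kn\ge1$). A connected graph with unit weights has algebraic connectivity at least $\sigma^2$, where $\sigma=2\sin(\pi/(2n))$ \citep{fiedler}. Hence $\delta\ell\ge\kappa^2\sigma^2$ in general, and the condition holds for every connected graph with $n\le19$.
\end{itemize}
\end{remark}

\section{Fixed-time consensus under disturbances}\label{sec:dist}
Now let $\dot x_i=u_i+\Delta_i$, where $\Delta_i$ is measurable and $|\Delta_i|\le d$. With $v_i$ and $\theta_i$ as in \eqref{pro2}, the sliding mode protocol of \citet{chen} is
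\begin{equation}\label{pro3}
u_i=v_i-(\eta_i+d)\sgn s_i,\qquad s_i=x_i-\int_0^tv_i\,d\tau,\qquad
\dot\eta_i=-\omega\eta_i+\mu|s_i|,
\end{equation}
where $\omega,\mu>0$ and $\eta_i(0)=0$. Along a trajectory $v$ is locally integrable, and $\sgn0$ may take any value in $[-1,1]$.

\begin{theorem}\label{thm:dist}
Let the graph be connected and undirected, $\mu>\omega^2/4$ and $4\rho\delta\ell>\lambda^2/4$. On every trajectory of the disturbed system under \eqref{pro3}, $x(t)=0$ for $t\ge T_\omega(\mu)+T_\lambda(4\rho\delta\ell)$.
\end{theorem}

\begin{proof}
We have $\dot s_i=\Delta_i-(\eta_i+d)\sgn s_i$, so $\frac{d}{dt}|s_i|\le-\eta_i$ a.e. on $\{s_i\ne0\}$. Theorem \ref{thm:ratio}, applied to each pair $(|s_i|,\eta_i)$, gives $s=0$ from time $t_s=T_\omega(\mu)$ on. From then on $\dot x=v$ a.e. and $\sum_ix_i=\int_0^t\sum_iv_i\,d\tau=0$. Each $e^{\lambda t}\theta_i$ is nondecreasing, so $\theta_i(t_s)\ge0$. Now apply Theorem \ref{thm:avg} from time $t_s$, with $p_i=1$ and $x^*=0$.
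\end{proof}

\begin{remark}
This implies Theorem 6 of \citet{chen} when $2n\delta\ell\ge\kappa^2$. For other graphs we make no claim about the constant stated there.
\end{remark}

\section{Illustrative examples}
\begin{example}
Evaluating \eqref{T} gives
\[
T_\lambda(c)=\frac1\nu\Bigl(\frac\pi2+\arctan\frac{\lambda}{2\nu}\Bigr),\qquad \nu=\sqrt{c-\lambda^2/4}.
\]
For $\lambda=\rho=2$, the exact consensus time in Theorem \ref{thm:main} is $T_2(8)\approx0.73$, while the half-period bound is $\pi/\sqrt7\approx1.19$. These values refer to \eqref{pro1} itself, not to regularized versions of it.
\end{example}

\begin{example}\label{ex:three}
This example shows why Definition \ref{def} excludes vanishing denominators. Take the path on three nodes with unit weights, and read $0^{-1}$ as $0$ in \eqref{pro1}. Let $\lambda=2$ and $\rho=1/2$, so that $\rho>\lambda^2/16$. Substitution shows that
\[
x(t)=\sqrt{(1+t)e^{-t}}\;(-1,0,1)^{\rm T},\qquad
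\theta(t)=\tfrac12te^{-t}\,(1,2,1)^{\rm T}
\]
solves the resulting equations. Here $(Lx)_2$ vanishes identically, and consensus is never reached.
\end{example}

\begin{example}\label{ex:path}
Theorem 4 of \citet{chen} asserts fixed-time consensus under \eqref{pro2}, with $p_i=1$ and $\theta_i(0)=0$, whenever $\rho>n\lambda^2/(8\kappa^2)$. For each $n\ge178$ we construct a counterexample on a weighted path, along which no denominator ever vanishes.

Let $\sigma=2\sin(\pi/(2n))$, and define
\[
g_k=\sin\frac{k\pi}{n}\quad(0\le k\le n),\qquad
\xi_i=-\frac1\sigma\cos\frac{(2i-1)\pi}{2n}\quad(1\le i\le n).
\]
Then $\xi_{k+1}-\xi_k=g_k>0$ for $1\le k<n$, and $g_i-g_{i-1}=-\sigma^2\xi_i$ for $1\le i\le n$.

To choose the weights, set $b_0=b_n=0$ and minimize
\[
\frac12\sum_{i=1}^n(b_{i-1}+b_i)^2-2\sum_{k=1}^{n-1}g_k^4\log b_k
\]
over $b_1,\dots,b_{n-1}>0$. This function tends to $+\infty$ at the boundary of the orthant and at infinity. A minimizer therefore exists, and it satisfies
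\begin{equation}\label{b}
b_k(b_{k-1}+2b_k+b_{k+1})=2g_k^4,\qquad 1\le k<n .
\end{equation}
It follows that $b_k\le g_k^2$. Hence $b_{k-1}+b_{k+1}\le(g_{k-1}+g_{k+1})^2\le4g_k^2$, and \eqref{b} now gives $b_k\ge g_k^2/3$. Give the edge $\{k,k+1\}$ the weight $a_{k,k+1}=b_k/g_k^2$. Then $\kappa\ge1/3$ and $q_i(\xi)=b_{i-1}+b_i$.

We seek a trajectory of the form $x=\sqrt{z(t)}\,\xi$, $\theta_i=\psi(t)\,q_i(\xi)$. By \eqref{b},
\[
a_{k,k+1}\frac{\theta_k+\theta_{k+1}}{x_{k+1}-x_k}=\frac{2\psi g_k}{\sqrt z},
\qquad\text{so}\qquad
v_i=\frac{2\psi(g_i-g_{i-1})}{\sqrt z}=-\frac{2\sigma^2\psi}{\sqrt z}\,\xi_i .
\]
The end nodes are included because $g_0=g_n=0$. The closed-loop equations thus hold provided that $z>0$ and
\[
\dot z=-4\sigma^2\psi,\qquad\dot\psi=-\lambda\psi+\rho z .
\]
For $\lambda=2$ and $\rho=1/(4\sigma^2)$, a solution with $\psi(0)=0$ is $z=(1+t)e^{-t}$, $\psi=\rho te^{-t}$. This trajectory is smooth on $[0,\infty)$ and never reaches consensus. Yet $\sigma\le\pi/n$ and $n\ge178>18\pi^2$, so
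\[
\rho\ge\frac{n^2}{4\pi^2}>\frac{9n}{2}\ge\frac{n\lambda^2}{8\kappa^2}.
\]

Dividing $\rho$ and the gains by $n$ produces the same $x(t)$ for $p_i=1/n$, with $\rho>(Kn)^3\lambda^2/(8\kappa^2)$. This refutes Theorem 5 of \citet{chen} as well. Finally, for $p_i=1$, Theorem \ref{thm:avg} and Remark \ref{rem:const} show that $\rho>9/(4\sigma^2)$ suffices on these paths. The corrected threshold is therefore within a factor of $9$ of the best possible one for them.
\end{example}

\section{Conclusions}
The fixed-time consensus theorem of \citet{chen} follows from one observation: the ratio of the total gain to the Lyapunov function satisfies a Riccati inequality, and so cannot stay finite up to time $T_\lambda(c)$. The same observation gives the exact consensus time and, with constants involving the algebraic connectivity, the results on averages and disturbances. All consensus statements concern trajectories in the sense of Definition \ref{def}. Two questions are left open:
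\begin{itemize}
\item Which initial states admit a trajectory that continues until consensus?
\item Which bounds hold for generalized solutions that slide along the singular set?
\end{itemize}

\end{document}
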